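\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algpseudocode,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}{\mathbf}
\newcommand{\bb}{\boldsymbol{\beta}}

\begin{document}
\title{Short Proofs for Optimal Feature Manipulation Attacks on Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the main result of Li, Lai, and Cui: the closed-form poisoning data point that moves a chosen regression coefficient as far as an energy budget permits. We first show, by completing a square, that the coefficient vectors available to the attacker form an ellipsoid. The closed form then follows from the Cauchy--Schwarz inequality, with no matrix inversion formula, duality theory, or eigenvalue computation. We next use the ellipsoid to reduce their second attack, originally handled by a hierarchy of relaxations, to one quadratic problem on a ball. Finally, we give self-contained proofs of their two theorems on rank-one attacks. Examples that can be checked by hand accompany the results.
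\end{abstract}

\begin{IEEEkeywords}
Least squares, data poisoning, attainable set, hidden convexity.
\end{IEEEkeywords}

\section{Introduction}
The coefficients of a linear regression model are used for interpretation as well as prediction. Their sizes suggest which features matter, and their signs suggest in which direction. An adversary with access to the training data can therefore change the conclusions of a study by moving a single coefficient.

Li, Lai, and Cui \cite{li2020} determined how far such an adversary can go. Their main result \cite[Sec.~II-B]{li2020} gives, in closed form, the data point of bounded norm whose insertion minimizes or maximizes a designated coefficient. Their proof uses the Sherman--Morrison formula to obtain a ratio of quadratic functions and homogenizes this ratio into a non-convex quadratic program. It then invokes strong duality, splits the Karush--Kuhn--Tucker (KKT) conditions into cases, and computes a characteristic polynomial and two eigenvectors.

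Our aim is to prove this result without any of those steps. The idea is to fix the coefficient vector that the attacker wants and ask whether the budget suffices to produce it.

We first answer this question by one identity, \eqref{eq:key} below. It shows that the attainable coefficient vectors form an ellipsoid, and it supplies a poisoning point for each of them. Attacking one coefficient then amounts to optimizing a linear function on an ellipsoid. This gives the optimal values and all optimal points, for every budget.

We next turn to the attacker who wants to disturb the other coefficients as little as possible. In \cite{li2020}, this is a quartic program, treated by Lasserre's hierarchy. On the ellipsoid, it is a quadratic problem.

Finally, we prove the two numbered theorems of \cite{li2020}. Both concern rank-one changes of the feature matrix, and both are completed there by reference to other papers. For the exact semidefinite reformulation, we produce the multiplier directly, using the fact that a local minimum of a quadratic polynomial is global.

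Several earlier works are close to ours. Designing data from the stationarity condition at a target model is a known idea in machine teaching and poisoning \cite{mei2015}. Liu and Zhu \cite[Prop.~1]{liu2016} use it to teach ridge regression with one point of unrestricted norm, Koh et al. \cite{koh2022} use it to bound the number of distinct poisoning points, and Lu et al. \cite{lu2023} use it to study which models are reachable. What we add is the exact treatment of the energy budget through \eqref{eq:key}, which we have not seen elsewhere. The semidefinite reformulation is due to Beck and Teboulle \cite{beck2009}. The shortest derivation known to us, as in Nguyen et al. \cite{nguyen2014}, combines Dinkelbach's parametrization \cite{dinkelbach1967} with the S-lemma \cite{polik2007}, which carries the difficulty. We keep the parametrization and prove the needed case of the S-lemma by adapting the classical device of minimizing a Rayleigh quotient. Our convergence proof is the standard two-block argument (cf. Grippo and Sciandrone \cite{grippo2000}) and is included only for completeness.

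Section~\ref{sec:one} treats the insertion of one data point and contains the main proof. Section~\ref{sec:rank} treats rank-one attacks. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The Appendix matches our formulas with those of \cite{li2020}.

\section{Attacking by inserting one data point}\label{sec:one}
In this section, we find every coefficient vector that one poisoning point can produce, and then read off the optimal attacks.

\subsection{Problem formulation}
Let $\mb X\in\mathbb R^{n\times m}$ be a feature matrix of full column rank, and let $\mb y\in\mathbb R^n$ be the response vector. Throughout, $\|\cdot\|$ is the Euclidean norm. As in \cite{li2020}, put
\[
\mb A=(\mb X^\top\mb X)^{-1},\qquad \bb_0=\mb A\mb X^\top\mb y,
\]
so that $\bb_0$ is the clean estimate. Given a budget $\eta>0$, we call a point $(\mb x_0,y_0)\in\mathbb R^m\times\mathbb R$ \emph{feasible} if $\|\mb x_0\|^2+y_0^2\le\eta^2$. After the attacker inserts it, the learner computes
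\begin{equation}\label{eq:ls}
\hat\bb=\underset{\bb}{\operatorname{argmin}}\ \|\mb y-\mb X\bb\|^2+(y_0-\mb x_0^\top\bb)^2.
\end{equation}
A vector is \emph{attainable} if it equals $\hat\bb$ for some feasible point. The attacker picks an index $i$ and minimizes or maximizes $\hat\beta_i$ or $|\hat\beta_i|$. We write $\mb a\ne\mb 0$ for the $i$th column of $\mb A$, and we set $t=\eta^2/2$.

\subsection{Attacking a designated coefficient}
Every $\bb\in\mathbb R^m$ can be written uniquely as
\[
\bb=\bb_0+\mb A\mb g,\qquad\text{namely with }\ \mb g=\mb X^\top(\mb X\bb-\mb y).
\]
The normal equations of \eqref{eq:ls} say that $\bb=\hat\bb$ if and only if
\begin{equation}\label{eq:normal}
\mb g=r\mb x_0,\qquad\text{where }\ r=y_0-\mb x_0^\top\bb .
\end{equation}

\begin{lemma}\label{lem}
The vector $\bb=\bb_0+\mb A\mb g$ is attainable if and only if
\begin{equation}\label{eq:test}
\|\mb g\|^2+2t\,\mb g^\top\bb\le t^2 .
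\end{equation}
If equality holds, the feasible points that produce $\bb$ are exactly the two multiples of $(\mb g,t)$ of norm $\eta$.
\end{lemma}

\begin{proof}
Whenever \eqref{eq:normal} holds, we have $\|\mb g\|^2=r^2\|\mb x_0\|^2$ and $\mb g^\top\bb=ry_0-r^2$. Hence
\begin{multline}\label{eq:key}
t^2-\|\mb g\|^2-2t\,\mb g^\top\bb\\
=(t-ry_0)^2+r^2\big(\eta^2-\|\mb x_0\|^2-y_0^2\big).
\end{multline}
For a feasible point, both terms on the right are nonnegative, which gives \eqref{eq:test}.

Conversely, \eqref{eq:test} implies $\mb g^\top\bb\le t/2$, so we may take
\begin{equation}\label{eq:point}
r=\sqrt{t-\mb g^\top\bb}>0,\qquad (\mb x_0,y_0)=(\mb g,t)/r .
\end{equation}
Then \eqref{eq:normal} holds and $ry_0=t$, so \eqref{eq:key} shows that this point is feasible.

If equality holds in \eqref{eq:test}, any feasible point that produces $\bb$ makes both terms on the right of \eqref{eq:key} vanish. Thus $r(\mb x_0,y_0)=(\mb g,t)$ with $r\neq0$, and the point has norm $\eta$. Both signs occur, since negating the point does not change \eqref{eq:ls}.
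\end{proof}

We can now prove the main result. Define the positive definite matrix $\mb M=(\mb I+\eta^2\mb A)^{-1}$, and let
\begin{equation}\label{eq:v}
\kappa=\sqrt{\frac{1+\bb_0^\top\mb M\bb_0}{\mb a^\top\mb M\mb a}},\qquad
\mb v_\pm=\mb M(\pm\kappa\mb a-\bb_0).
\end{equation}

\begin{theorem}[{\cite[Sec.~II-B]{li2020}}]\label{thm:main}
The attainable values of $\hat\beta_i$ form the interval $[b_-,b_+]$, where
\begin{equation}\label{eq:b}
b_\pm=(\bb_0)_i+\frac{\eta^2}{2}\,\mb a^\top\mb v_\pm .
\end{equation}
The endpoint $b_\pm$ is attained by
\begin{equation}\label{eq:opt}
(\mb x_0,y_0)=\frac{\eta\,(\mb v_\pm,1)}{\sqrt{1+\|\mb v_\pm\|^2}},
\end{equation}
by its negative, and by no other feasible point.
\end{theorem}

\begin{proof}
Make the invertible substitution $\mb g=t\mb M(\mb z-\bb_0)$. The left side of \eqref{eq:test} becomes
\[
\mb g^\top\mb M^{-1}\mb g+2t\,\mb g^\top\bb_0
=t^2\big(\mb z^\top\mb M\mb z-\bb_0^\top\mb M\bb_0\big).
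\]
By Lemma~\ref{lem}, the attainable vectors form the ellipsoid
\begin{equation}\label{eq:ell}
\bb=\bb_0+t\mb A\mb M(\mb z-\bb_0),\quad
\mb z^\top\mb M\mb z\le1+\bb_0^\top\mb M\bb_0 .
\end{equation}
On it, $\beta_i=(\bb_0)_i+t\,\mb a^\top\mb M(\mb z-\bb_0)$. By the Cauchy--Schwarz inequality for the inner product defined by $\mb M$, this is largest exactly at $\mb z=\kappa\mb a$ and smallest exactly at $\mb z=-\kappa\mb a$. The segment between them gives all intermediate values. At these two points, $\mb g=t\mb v_\pm$ and \eqref{eq:test} is an equality, so Lemma~\ref{lem} gives \eqref{eq:opt}.
\end{proof}

\begin{algorithm}[t]
\caption{Computing the Optimal Poisoning Point}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\mb X$, $\mb y$, the budget $\eta$, and the index $i$.
\State form $\mb A$, $\bb_0$, $\mb a$, and $\mb M$.
\State evaluate \eqref{eq:v}, taking $\mb v_-$ to minimize $\hat\beta_i$ or $\mb v_+$ to maximize it.
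\State \textbf{Output}: the point \eqref{eq:opt} and the value \eqref{eq:b}.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} collects the formulas. The theorem also settles the problems with absolute values:
\[
\max|\hat\beta_i|=\max\{b_+,-b_-\},\quad
\min|\hat\beta_i|=\max\{0,b_-,-b_+\}.
\]
When $b_-\le0\le b_+$, take the multiple $\mb z$ of $\mb a$ for which $\beta_i=0$. Then \eqref{eq:point} gives a point that erases the coefficient. For ridge regression with penalty $\mu\|\bb\|^2$, $\mu>0$, the same proof applies with $\mb A=(\mb X^\top\mb X+\mu\mb I)^{-1}$ and $\mb g=\mb A^{-1}(\bb-\bb_0)$.

One could also shorten the proof in \cite{li2020} by replacing its duality step with the Rayleigh--Ritz theorem. That route still needs the inversion formula, the homogenization, and the eigenvectors, and it finds only the extremes of one linear function at a time. The proof above avoids all three and finds the whole attainable set.

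It also covers several poisoning points with a shared budget. Let them be the rows of $\mb Z=[\mb X_0,\mb y_0]$, with Frobenius norm $\|\mb Z\|_{\rm F}\le\eta$. The normal equations read $\mb g=\mb X_0^\top\mb r$, where $\mb r=\mb y_0-\mb X_0\bb$, and the right side of \eqref{eq:key} becomes
\[
(t-\mb r^\top\mb y_0)^2+\eta^2\|\mb r\|^2-\|\mb Z^\top\mb r\|^2\ge0 .
\]
So \eqref{eq:test} still holds, and dividing the energy among several points gains nothing.

\subsection{Attacking while protecting the other coefficients}\label{sec:multi}
The second attack in \cite[Sec.~II-C]{li2020} minimizes $f(\hat\bb)$, where
\begin{equation}\label{eq:f}
f(\bb)=\frac12\sum_{j\ne i}\big(\beta_j-(\bb_0)_j\big)^2+\frac\lambda2\beta_i^2
\end{equation}
and $\lambda\in\mathbb R$ is a weight. In \eqref{eq:ell}, put
\[
\mb z=(1+\bb_0^\top\mb M\bb_0)^{1/2}\,\mb M^{-1/2}\mb s .
\]
Then $\bb$ is affine in $\mb s$, and the constraint is $\|\mb s\|\le1$. The attack is therefore the minimization of a quadratic polynomial on the unit ball of $\mathbb R^m$, and \eqref{eq:point} turns any minimizer into an optimal poisoning point. This problem is convex for $\lambda\ge0$. For every $\lambda$, Theorem~\ref{thm:sdp} below, with $h_2=1$, gives its exact value by one semidefinite program of order $m+1$.

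\section{Analysis of the rank-one attack}\label{sec:rank}
In this section, the attacker replaces $\mb X$ by $\hat{\mb X}=\mb X+\mb c\mb d^\top$, where $\|\mb c\|\le1$ and $\|\mb d\|\le\eta$. The objective to be minimized is
\[
h(\mb c,\mb d)=\pm\big(\hat\beta_i-(\bb_0)_i\big),\qquad
\hat\bb=(\hat{\mb X}^\top\hat{\mb X})^{-1}\hat{\mb X}^\top\mb y ,
\]
with the sign fixed by the attacker's goal. We keep the standing assumption of \cite[Sec.~III]{li2020} that $\eta<\sigma_m$, the least singular value of $\mb X$. Then $\|\hat{\mb X}\mb u\|\ge(\sigma_m-\eta)\|\mb u\|$ for all $\mb u$. So $\hat{\mb X}$ has full column rank, and $h$ is smooth near the feasible set. Starting from a feasible $\mb d^0$, the method of \cite{li2020} computes
\begin{equation}\label{eq:ao}
\mb c^k\in\underset{\|\mb c\|\le1}{\operatorname{argmin}}\,h(\mb c,\mb d^{k-1}),\quad
\mb d^k\in\underset{\|\mb d\|\le\eta}{\operatorname{argmin}}\,h(\mb c^k,\mb d).
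\end{equation}

Each step minimizes a ratio of quadratic polynomials whose denominator is positive on the ball. To see this, let $\mb Y$ be $\hat{\mb X}$ with its $i$th column replaced by $\mb y$. Cramer's rule gives
\[
\hat\beta_i=\det(\hat{\mb X}^\top\mb Y)/\det(\hat{\mb X}^\top\hat{\mb X}).
\]
By the Cauchy--Binet formula, both determinants are sums of products of two minors. Each minor is the determinant of a rank-one update of a fixed matrix, so it is affine in $\mb c$ for fixed $\mb d$, and affine in $\mb d$ for fixed $\mb c$.

The next theorem holds for every such ratio, and it covers the $\mb d$-step after rescaling by $\eta$. In particular, it holds for the ratio written out in \cite{li2020}, whose denominator is
\[
(1+\mb n^\top\mb c)^2+\|\mb n\|^2\|(\mb I-\mb X\mb A\mb X^\top)\mb c\|^2,\qquad \mb n=\mb X\mb A\mb d .
\]
This is positive for $\|\mb c\|\le1$ because $\|\mb n\|\le\eta/\sigma_m<1$.

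\begin{theorem}[{\cite[Thm.~1]{li2020}, \cite{beck2009}}]\label{thm:sdp}
For $j=1,2$, let $h_j(\mb c)=[\mb c^\top,1]\,\mb Q_j\,[\mb c^\top,1]^\top$ with $\mb Q_j$ symmetric, and suppose that $h_2(\mb c)>0$ for $\|\mb c\|\le1$. Then $\alpha^*=\min_{\|\mb c\|\le1}h_1(\mb c)/h_2(\mb c)$ equals
\begin{equation}\label{eq:sdp}
\max_{\alpha\in\mathbb R,\ \nu\ge0}\ \alpha\quad\text{s.t.}\quad
\mb Q_1\succeq\alpha\mb Q_2-\nu\begin{bmatrix}\mb I&\mb 0\\ \mb 0&-1\end{bmatrix},
\end{equation}
and this maximum is attained.
\end{theorem}

\begin{proof}
Multiples of the vectors $[\mb c^\top,1]^\top$ are dense, so the matrix inequality says exactly that
\[
L_{\alpha,\nu}(\mb c):=h_1(\mb c)-\alpha h_2(\mb c)-\nu(1-\|\mb c\|^2)\ge0
\]
for all $\mb c$. Restricting to the unit ball shows that every feasible $\alpha$ is at most $\alpha^*$.

Now let $\alpha<\alpha^*$. Then $h_1-\alpha h_2$ has a positive lower bound on the closed unit ball. On the open ball, the quotient
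\begin{equation}\label{eq:quot}
\frac{h_1(\mb c)-\alpha h_2(\mb c)}{1-\|\mb c\|^2}
\end{equation}
therefore tends to $+\infty$ at the boundary and attains a minimum $\nu_\alpha>0$ at an interior point. At that point, $L_{\alpha,\nu_\alpha}$ has a local minimum with value $0$. A local minimum of a polynomial of degree at most two is global, as one sees on each line through it. Hence $L_{\alpha,\nu_\alpha}\ge0$ everywhere.

As $\alpha$ increases to $\alpha^*$, the quotient decreases, so $\nu_\alpha$ decreases to some $\nu^*\ge0$. Taking the limit at each $\mb c$ gives $L_{\alpha^*,\nu^*}\ge0$. Thus $(\alpha^*,\nu^*)$ is feasible.
\end{proof}

On the ball, $h_1-\alpha^*h_2$ is nonnegative and vanishes exactly at the minimizers of $h_1/h_2$. Minimizing this quadratic therefore carries out a step of \eqref{eq:ao}. It remains to describe the limits of the iteration.

\begin{theorem}[{\cite[Thm.~2]{li2020}}]
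The sequence \eqref{eq:ao} has a limit point. Every limit point $(\bar{\mb c},\bar{\mb d})$ satisfies $h(\mb c^k,\mb d^k)\to h(\bar{\mb c},\bar{\mb d})$ and
\begin{equation}\label{eq:crit}
\nabla h(\bar{\mb c},\bar{\mb d})^\top
\begin{bmatrix}\mb c-\bar{\mb c}\\ \mb d-\bar{\mb d}\end{bmatrix}\ge0
\end{equation}
for all $\|\mb c\|\le1$ and $\|\mb d\|\le\eta$.
\end{theorem}

\begin{proof}
Write $h^k=h(\mb c^k,\mb d^k)$. For $k\ge1$ and all feasible $\mb c,\mb d$, the updates give
\[
h^{k+1}\le h(\mb c^{k+1},\mb d^k)\le h(\mb c,\mb d^k),\qquad h^k\le h(\mb c^k,\mb d).
\]
Taking $\mb c=\mb c^k$ shows that $h^k$ is nonincreasing. Limit points exist by compactness. For any one of them, continuity and monotonicity give $h^k\to h(\bar{\mb c},\bar{\mb d})$. Along a subsequence converging to it, the displayed inequalities yield
\[
h(\bar{\mb c},\bar{\mb d})\le h(\mb c,\bar{\mb d}),\qquad
h(\bar{\mb c},\bar{\mb d})\le h(\bar{\mb c},\mb d).
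\]
Since the balls are convex, the derivatives of $h$ at $(\bar{\mb c},\bar{\mb d})$ in the directions $(\mb c-\bar{\mb c},\mb 0)$ and $(\mb 0,\mb d-\bar{\mb d})$ are nonnegative. Adding them gives \eqref{eq:crit}.
\end{proof}

\section{Numerical Examples}\label{sec:ex}
\subsection{Inserting one data point}
Let $\mb X=\mb I_2$, $\mb y=(1,1)$, $\eta=1$, and $i=1$. Then $\mb M=\mb I/2$ and $\kappa=2$, and \eqref{eq:ell} is the disk with center $(3/4,3/4)$ and radius $1/2$. Theorem~\ref{thm:main} gives $[b_-,b_+]=[1/4,5/4]$, with the optimal attacks
\begin{align*}
(\mb x_0,y_0)&=(-3,-1,2)/\sqrt{14}, & \hat\bb&=(1/4,3/4),\\
(\mb x_0,y_0)&=(1,-1,2)/\sqrt6, & \hat\bb&=(5/4,3/4).
\end{align*}
Substitution in \eqref{eq:normal} confirms both fits. For \eqref{eq:f} with $\lambda=1$, the best attainable vector is the point of the disk nearest to $(0,1)$, and the optimal value is $(\sqrt{10}-2)^2/32$.

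\subsection{One step of the rank-one attack}
Let $m=n=1$, $X=y=1$, and $d=\eta=1/2$, and minimize $\hat\beta$. We may take $h_1=-c(2+c)/4$ and $h_2=(2+c)^2/4$, so that $\alpha^*=-1/3$. The multiplier is $\nu^*=1/4$, and $L_{\alpha^*,\nu^*}=(1-c)^2/12$. At $\alpha=\alpha^*$, the quotient \eqref{eq:quot} is $(2+c)/(6+6c)$, which has no minimum on $(-1,1)$. This is why the proof of Theorem~\ref{thm:sdp} approaches $\alpha^*$ from below.

\section{Conclusion}\label{sec:con}
We have derived the optimal single-point attack of Li, Lai, and Cui from the normal equations, one identity, and the Cauchy--Schwarz inequality. The argument shows that the attainable coefficient vectors form an ellipsoid, which also reduces their second attack to a quadratic problem on a ball. We have further proved their two rank-one theorems without appeal to outside duality or convergence results. As in \cite{li2020}, the alternating method is guaranteed only to approach critical points. A comparable description of the vectors attainable by rank-one changes would be a natural next step.

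\appendix[Agreement with the original formulas]
This appendix only translates notation and is not used in the proofs. In \cite[Sec.~II-B]{li2020}, the answer is expressed through $\mb G=(\mb M/2)^{1/2}$ and the vectors $\mb p=\mb G\mb a$ and $\mb q=\mb G\bb_0$, which are called $\mb c$ and $\mb h$ there. The optimal values are given as $(\bb_0)_i+\eta^2\xi_\pm$, where
\[
\xi_\pm=-\mb p^\top\mb q\pm\|\mb p\|\sqrt{1/2+\|\mb q\|^2}.
\]
Since $\sqrt{1/2+\|\mb q\|^2}=\kappa\|\mb p\|$, we have
\[
\xi_\pm=\mb p^\top(\pm\kappa\mb p-\mb q)=\tfrac12\,\mb a^\top\mb v_\pm,
\]
in agreement with \eqref{eq:b}. By the same relations, the eigenvectors in \cite[Eq.~(27)]{li2020} are multiples of $(\mb q\mp\kappa\mb p,\,-1/\sqrt2)$. Equations (28)--(30) there multiply them by $\operatorname{diag}(\mb G,1/\sqrt2)$, which gives $-\frac12(\mb v_\pm,1)$, and then rescale to norm $\eta$ with either sign. The result is \eqref{eq:opt} or its negative.

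\end{document}
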